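# Tensor Rank Determines the Number of Heads for One-Layer MLE in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao et al. (2025) showed that a two-layer transformer with one head per layer can simulate in-context maximum likelihood estimation (MLE) on any given Bayesian network. We determine exactly what it costs to remove a layer. For variables with $d$ values and at most $D$ parents, the number of heads that one layer needs in the worst case is the least $H$ for which tensors of rank at most $H$ in $(\mathbb C^d)^{\otimes(D+1)}$ have codimension at most one. For binary variables this is $\lceil(2^{D+1}-1)/(D+2)\rceil$, except that $D=3$ needs four heads. The lower bound allows any width, exact real arithmetic, unbounded weights that depend on the context length, and an output network of any fixed size. We also quantify the statistical cost of using fewer heads. At the threshold, the risk from $N$ examples is $O(d^D/N)$, regardless of the number $M$ of variables. With one head fewer, it is asymptotically at least of order $M/N$. With $d^{RD}$ heads, the optimal exponent of $M$ on our hard networks is given by the Hamming distortion–rate function.

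## 1 Introduction

Generating a sequence from a Bayesian network requires a different set of relevant variables at every step. Cao et al. (2025) showed that a transformer can do this while estimating the conditional probabilities from its context. Their construction has two layers. The feed-forward block of the first layer erases everything except the current variable and its parents. One head in the second layer then averages over the examples that agree with the query. The size of the model does not depend on the context length, although its weights do. They leave the effect of multiple heads open.

In this work, we ask whether additional heads can replace the first layer. The difficulty is that matching on the current parents involves three things: the example, the query values, and the index of the current variable. An attention score is only bilinear, and its query vector encodes the last two additively. One could spend a head on every variable, or on each of the $d^D$ parent configurations. Heads can also cancel one another, however, and a nonlinear output network can amplify arbitrarily small differences between them. A sharp answer has to account for these effects. Our contributions are as follows.

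- **An exact threshold.** We identify a number $H^*(d,D)$, equal to a generic tensor rank or one less, such that $H^*$ heads simulate the MLE on every graph of in-degree at most $D$. On an explicit graph with $d^{O(D)}$ variables, fewer heads cannot achieve total variation error $1/5$.
- **A tradeoff between heads and examples.** The obstruction persists when the context and query are sampled from the network. For $1\le k\le D$, an asymptotic risk of order $M^k/N$ is unavoidable below a certain number of heads. The same order is attained with $\mathrm{poly}(d,D)$ times that number.

**Notations.** We write $[d]=\{1,\dots,d\}$ and $\mathrm{TV}(f,p)=\frac12\|f-p\|_1$. Throughout, $d\ge2$, $D\ge1$, $\mathcal Z=[d]^{D+1}$ and $\Delta=d^{D+1}$. A *positive product function* on $\mathcal Z$ has the form $u(z)=\prod_i u_i(z_i)$ with all $u_i>0$. Let $\mathrm{Pol}_k$ be the span of the functions on $\mathcal Z$ that depend on at most $k$ coordinates. Its dimension is $\mathrm{Vol}(D+1,k)$, where $\mathrm{Vol}(L,k)=\sum_{i\le k}\binom Li(d-1)^i$. Unspecified positive constants $c_0,C$ depend only on $d$ and $D$.

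## 2 Related Work

**In-context learning of graphical models.** Edelman et al. (2024) and Nichani et al. (2024) study how transformers estimate transition probabilities in context. Sanford et al. (2024) and N. Rajaraman et al. (2024) prove one-layer lower bounds for induction heads and conditional $k$-grams. Those bounds constrain heads, width and precision jointly. In the setting of Cao et al. (2025), the relevant table of counts takes only $O(\Delta\log N)$ bits, so counting the bits transmitted by an arbitrarily wide head gives no obstruction.

**The number of heads.** R. Rajaraman et al. (2026) obtain an exact head hierarchy for parity, without an output network. Hsu (2026) and Hsu and Xu (2026) bound the product of the number of heads and the degree of a rational or polynomial readout. Yu et al. (2025) prove separations for retrieval tasks under norm restrictions.

The closest results allow an output network of arbitrary fixed size. In that model, van Doornmalen et al. (2026) separate one head from two. They also report a separation of $H$ from $H+1$ heads by Steifer and Naskręcki (2026), for a task comparing one count with a power of another. These works allow general token embeddings, whereas we use linear embeddings of the encoding of Cao et al. To our knowledge, no earlier result determines the number of heads for this estimation problem, or bounds the statistical efficiency lost by using fewer.

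**Tools.** We use barycentric spanners (Awerbuch and Kleinberg, 2008), and Hsu and Xu (2026) apply a related volume argument to attention. We also use unbiased estimation of polynomials from independent copies (Halmos, 1946). Kozachinskiy et al. (2026) previously used definability over the reals in transformer lower bounds. Our constructions use two familiar devices: recovering a normalizing constant from a distinguished token (Weiss et al., 2021), and linearizing softmax with a large score (Giannou et al., 2023).

## 3 Problem Setup

### 3.1 Sequence Generation and Bayesian Networks

Let $G$ be a directed acyclic graph on $[M]$, with parent sets $\mathrm{pa}(m)\subseteq[m-1]$, and let $\Omega=[d]^M$. An input consists of a context $x_1,\dots,x_N\in\Omega$, a target $m_0$, and a query $q\in[d]^{m_0-1}$ holding the values generated so far. Define
$$N_y=\#\{i:\ x_{i,\mathrm{pa}(m_0)}=q_{\mathrm{pa}(m_0)},\ x_{i,m_0}=y\},\qquad p^{\rm MLE}_y=\frac{N_y}{N_1+\dots+N_d}.$$
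The input is *admissible* if the denominator is positive.

Our lower bounds use the graph $G_n$ made of $n$ disjoint cliques $F_1,\dots,F_n$, each with $D+1$ variables. The parents of a variable are the earlier members of its clique. We call the last member of a clique its *child*, and place the $n$ children after the other $nD$ variables. Thus $M=n(D+1)$ and the maximum in-degree is $D$.

### 3.2 One-Layer Transformers

We use the encoding of Cao et al. (2025). The token $\mathbf t(x)$ consists of the $M$ one-hot blocks of $x$, an indicator vector of $m_0$, and a flag equal to $0$. The query token $\mathbf t_q$ consists of the one-hot blocks of $q$, zero blocks for $m\ge m_0$, the same indicator, and a flag equal to $1$. Cao et al. repeat the indicator and flag coordinates $d$ times, which makes no difference here.

Head $h$ has an arbitrary real score matrix $A_h=K_h^\top Q_h$. Before the value matrix is applied, its softmax output at the query is
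$$\mathbf o_h=\frac{\mathbf t_q+\sum_i w_h(x_i)\mathbf t(x_i)}{1+\sum_iw_h(x_i)},\qquad w_h(x)=\exp\big((\mathbf t(x)-\mathbf t_q)^\top A_h\mathbf t_q\big).\tag{1}$$
The model outputs
$$f=g(\mathbf t_q,\mathbf o_1,\dots,\mathbf o_H;\vartheta)\in\mathbb R^d,$$
where $\vartheta$ is a finite-dimensional real parameter.

We require only that the readout $g$ be definable, jointly in its inputs and parameters, in an o-minimal expansion of the real field. This covers every finite network built from arithmetic, comparisons, ReLU, exponentials, GELU and layer normalization (Wilkie, 1996; Speissegger, 1999). In particular, the model includes linear embeddings of any width, value matrices and skip connections.

We call $(H,g)$ an *architecture* and $(A_1,\dots,A_H,\vartheta)$ its *weights*. An architecture *simulates the MLE on $G$ with error $\epsilon$* if, for every $N$, some weights give $\mathrm{TV}(f,p^{\rm MLE})\le\epsilon$ on all admissible inputs.

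As in Cao et al., the weights may depend on $G$ and $N$, and the size may not depend on $N$. Some such restriction is necessary. One head with $w(x)\propto(N+1)^{\sum_m x_md^m}$ encodes the entire histogram, which a lookup table growing with $N$ could decode.

## 4 Main Theory

For $1\le k\le D$, let $H_k$ be the least $H$ for which there are positive product functions $u_1,\dots,u_H$ satisfying
$$\mathbb R\mathbf 1+u_1\mathrm{Pol}_k+\dots+u_H\mathrm{Pol}_k=\mathbb R^{\mathcal Z}.\tag{2}$$
Counting dimensions, and using that positive product functions span $\mathbb R^{\mathcal Z}$, gives
$$\frac{\Delta-1}{\mathrm{Vol}(D+1,k)}\le H_k\le\Delta.\tag{3}$$
Put $H^*=H_1$.

**Theorem 4.1.**

1. On every graph of in-degree at most $D$, an architecture with $H^*$ heads and a semialgebraic readout simulates the MLE with error $0$. For error $\epsilon\in(0,1)$, the readout can be a ReLU network with one hidden layer of width $O(Md^{D+2}/\epsilon)$.
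2. Let $n\ge\Delta^{50}$, and fix any architecture on $G_n$ with $H<H^*$ heads. For all sufficiently large $N$ and every choice of weights, some admissible input has $\mathrm{TV}(f,p^{\rm MLE})>1/5$.

The threshold is a classical geometric quantity.

**Proposition 4.2.** $H^*$ is the least $H$ for which the Zariski closure of the tensors of rank at most $H$ in $(\mathbb C^d)^{\otimes(D+1)}$ has codimension at most one. It equals the generic rank or one less. Moreover:

- If $D=1$, then $H^*=d-1$.
- If $d=2$, then $H^*=\lceil(2^{D+1}-1)/(D+2)\rceil$ for $D\ne3$, and $H^*=4$ for $D=3$.
- In general, $\dfrac{\Delta-1}{(D+1)(d-1)+1}\le H^*\le\dfrac{\Delta}{(D+1)(d-1)+1}+d$.

For binary variables, the first values are:

| In-degree $D$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Heads $H^*$ | 1 | 2 | 4 | 6 | 9 | 16 |

Thus the depth of the single-head construction of Cao et al. is optimal in every case except $(d,D)=(2,1)$. The threshold is also finer than a parameter count. When $d=2$ and $D=3$, three heads give fifteen weighted counts of a table with fifteen free parameters, yet they do not suffice.

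We next consider random inputs. Let $\mathcal M(G)$ be the set of Bayesian networks on $G$ whose conditional probabilities are all at least $1/(2d)$. Draw the context independently from $P$, and let $q$ be the prefix of one more independent sample. Define
$$\mathrm{Risk}_N(f)=\max_{m_0}\sup_{P\in\mathcal M(G)}\mathbb E\big\|f-P(X_{m_0}=\cdot\mid X_{\mathrm{pa}(m_0)}=q_{\mathrm{pa}(m_0)})\big\|_2^2.$$
Take the MLE to be uniform on inadmissible inputs. Given $S$ matching examples, its mean squared error is at most $2/(S+1)$. If the parent configuration has probability $p$, then $\mathbb E(S+1)^{-1}\le1/((N+1)p)$. Hence $H^*$ heads achieve risk at most $2d^D/(N+1)$, independently of $M$.

**Theorem 4.3.** Let $1\le k\le D$ and $n\ge\Delta^{30}$. The following hold on $G_n$.

1. Every architecture with $H<H_k$ heads satisfies
$$\liminf_{N\to\infty}\ N\inf_{\rm weights}\mathrm{Risk}_N(f)\ge c_0M^k.$$
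2. There is an architecture with at most $(D+1)(k+1)\lceil Dd^D\ln d/\mathrm{Vol}(D,k)\rceil$ heads, a semialgebraic readout and fixed weights such that $\mathrm{Risk}_N(f)\le CM^k/N$ for all $N$.

Taking $k=1$, one missing head multiplies the asymptotic risk by at least a constant times $M$.

The two parts also identify the exponent for large in-degree. Fix $d$ and $R\in(0,1)$, and let $\alpha\in(0,1-1/d)$ solve
$$\alpha\log_d(d-1)-\alpha\log_d\alpha-(1-\alpha)\log_d(1-\alpha)=1-R.$$
By (3) and the entropy estimate for Hamming balls, the best asymptotic risk on $G_n$ with $\lfloor d^{RD}\rfloor$ heads lies between
$$c_0\frac{M^{(\alpha-o(1))D}}N\qquad\text{and}\qquad C\frac{M^{(\alpha+o(1))D}}N,$$
where $o(1)\to0$ as $D\to\infty$. This $\alpha$ is the Hamming distortion–rate function of a uniform $d$-ary source.

## 5 Proof Sketch

We state two lemmas and give the full deduction of Theorem 4.1. The remaining proofs are in the supplementary material.

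For a fixed query, (1) depends on the context only through its histogram in $\mathbb R^\Omega$. We extend (1) to real histograms, setting $\mathbf o_h=0$ where its denominator vanishes. Call $\psi\in\mathbb R^\Omega$ *invisible at $q$* if
$$\sum_x\psi(x)=0\quad\text{and}\quad\sum_x\psi(x)w_h(x)\mathbb 1[x_m=c]=0\quad\text{for all }h,m,c.$$
Adding a multiple of such a $\psi$ to the histogram leaves the output unchanged.

If the heads ignored the query values and all variables outside the target's clique, the failure of (2) would give an invisible direction immediately. The first lemma shows that a small correction makes this work for arbitrary heads. Given a clique $F_j$, write $x=(z,x')$ with $z=x_{F_j}\in\mathcal Z$. Let $\mathbb E_0$ and $\|\cdot\|$ denote expectation and the $L^2$ norm under uniform $x'$.

**Lemma 5.1.** Let $1\le k\le D$, $H<H_k$ and $n\ge\Delta^{30}$. For any score matrices on $G_n$, there are a clique $F_j$ and a set $Q$, containing at least a $1/(2d^D)$ fraction of the queries for its child, with the following property. For each $q\in Q$, with parent values $a\in[d]^D$, there are $\varphi:\mathcal Z\to[-1,1]$ and $\rho:\Omega\to\mathbb R$ such that:

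- (a) $\sum_z\varphi(z)=0$, and $\varphi(a,y)=1$ for some $y$.
- (b) For every $z$, $\mathbb E_0\rho(z,\cdot)=1$ and $\|\rho(z,\cdot)-1\|^2\le(\Delta^{30}/n)^k$.
- (c) The function $\psi(z,x')=\varphi(z)\rho(z,x')$ is invisible at $q$.

The idea is that, for most cliques, the effect of the query on that clique's scores is a linear combination of scores on other variables. If those variables were Gaussian, a small shift of their means would cancel this effect in all heads at once. The function $\rho$ is a discrete substitute for that shift.

The second lemma prevents the readout from exploiting the integrality of counts.

**Lemma 5.2.** Let the sets $S_N\subseteq\mathbb R^s$ belong to a single definable family. If $\xi_N\to\xi$ in distribution and $\xi$ has a density, then $\Pr(\xi_N\in S_N)-\Pr(\xi\in S_N)\to0$.

The lemma applies to sets defined by affine inequalities in the output, viewed as a function of an affinely rescaled histogram. Indeed, $\vartheta$, the numbers $w_h(x)$, the rescaling and the coefficients of the inequalities are finitely many real parameters.

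**Proof of Theorem 4.1(1).** Choose $u_h=\prod_iu_{h,i}$, for $h\le H^*$, satisfying (2) with $k=1$. Let $F=\mathrm{pa}(m_0)\cup\{m_0\}$. If $|F|<D+1$, freeze the unused coordinates, which preserves (2).

When $m$ is the $i$-th member of $F$, let $A_h$ pair the key coordinate $(m,c)$ with the query's indicator of $m_0$, with weight $\log u_{h,i}(c)$. Pair the two flags with weight $\Lambda$, and set all other entries to zero. Then
$$w_h(x)=e^{-\Lambda}\kappa_hu_h(x_F),$$
where $\kappa_h>0$ depends only on $m_0$ and $a=q_{\mathrm{pa}(m_0)}$. By (1),
$$\frac{\mathbf o_h}{(\mathbf o_h)_{\rm flag}}-\mathbf t_q=\sum_iw_h(x_i)\mathbf t(x_i).\tag{4}$$
The readout therefore obtains the sum over the context of every function in $u_h\mathrm{Pol}_1$. It also knows $N$, as a weight. By (2), it obtains each $N_y$ by a linear combination, and outputs the MLE exactly.

For the ReLU readout, fix $N$ and let $\Lambda\to\infty$. Uniformly over the finitely many inputs,
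$$e^\Lambda(\mathbf o_h-\mathbf t_q)\to\kappa_h\sum_iu_h(x_{i,F})(\mathbf t(x_i)-\mathbf t_q).$$
The flag coordinate gives $\sum_iu_h(x_{i,F})$, and the blocks of $\mathbf t_q$ in $F$ are determined by $a$. So for each $(m_0,a)$, affine functions of the readout's input approximate the $N_y$ arbitrarily well.

Let $J=\lceil d/\epsilon\rceil$. For $y<d$ and $l\in[J]$, take an affine function $I$ within $1/3$ of the integer $J\sum_{y'\le y}N_{y'}-l\sum_{y'}N_{y'}$. Let $b$ count the violated conditions among "the target is $m_0$" and "$q_m=a_m$" for $m\in\mathrm{pa}(m_0)$. This count is affine in $\mathbf t_q$. For large $\Gamma$, the difference
$$\mathrm{ReLU}(3I+2-\Gamma b)-\mathrm{ReLU}(3I+1-\Gamma b)$$
equals $1$ if $b=0$ and the integer is nonnegative, and equals $0$ otherwise. Summing over $m_0,a,l$ and dividing by $J$ gives the cumulative MLE probabilities, rounded down to multiples of $1/J$. Their successive differences form a probability vector within total variation $d/(2J)$ of the MLE. At most $2Md^{D+1}J$ units are used. ∎

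**Proof of Theorem 4.1(2).** Suppose error at most $1/5$ is attained for infinitely many $N$. Apply Lemma 5.1 with $k=1$ for each of them. Along a subsequence, $j$ and a query $q\in Q$ are fixed, and $\varphi_N,\rho_N,\psi_N$ converge to $\varphi,\rho,\psi$. The limits satisfy (a) and (b).

Put $\eta=\Delta^{-10}$ and $\upsilon=d^{-(M-D-1)}$. Let $y_0$ minimize $\varphi(a,\cdot)$, and let
$$Y=\{y:\varphi(a,y)<0\}\cup\{y_0\}.$$
Let $\mu_0$ consist of mass $\eta$ spread uniformly over $\Omega$, together with mass $\sqrt\eta$ at one point with $z=(a,y_0)$. Using positive and negative parts, define
$$\mu_\pm=\upsilon\psi^\pm+\mu_0.$$
These measures have full support and the same total mass $W$.

By (b), the mass of $\upsilon\psi^\pm$ at a given $z$ is $\varphi^\pm(z)+|\varphi(z)|\mathbb E_0\rho^-(z,\cdot)$, and the second term is at most $\eta$. Let $S=\sum_y\varphi^+(a,y)\ge1$. The choice of $Y$ gives $\sum_{y\in Y}\varphi^+(a,y)\le S/d$, and $\varphi^-(a,y)=0$ outside $Y$. Hence
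$$\mu_-(Y\mid a)\ge1-(d+1)\sqrt\eta,\qquad\mu_+(Y\mid a)\le\frac1d+(d+2)\sqrt\eta.$$
These differ by more than $0.49$.

The statistic $T(f)=\frac12(\sum_{y\in Y}f_y-\sum_{y\notin Y}f_y)$ is $1$-Lipschitz in total variation. Let $t$ be the midpoint of its values at the two conditional distributions. By the assumed accuracy, $T(f)>t$ for empirical distributions in a fixed neighborhood of $\mu_-/W$, and $T(f)<t$ in a fixed neighborhood of $\mu_+/W$.

In the hyperplane of total mass one, let $S_N$ be the set of $\xi$ for which histogram $N\xi$ gives $T(f)>t$. It is invariant under translation by multiples of $\psi_N$. Take $\xi$ uniform in a small ball about $\mu_-/W$. Round $\xi$ and $\xi+\upsilon\psi/W$ to empirical distributions $\xi_N$ and $\xi'_N$. For large $N$,
$$\xi_N\in S_N,\qquad\xi_N'-\upsilon\psi_N/W\notin S_N.$$
Both sequences converge to $\xi$, contradicting Lemma 5.2. ∎

## 6 Conclusion

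We have determined how far the construction of Cao et al. (2025) can be compressed in depth. Its parent-selection layer can be removed on all graphs of in-degree at most $D$ exactly when $H^*(d,D)$ heads are available. Below that number, no fixed increase in width or in the output network prevents a constant simulation error or a polynomial loss of statistical efficiency.

Several questions remain. Our lower bounds are asymptotic in $N$, and we have not optimized the exponents $30$ and $50$. The hard graph places all children last, so the proof does not settle Markov chains in their natural order. Finally, the results concern representation, and do not show that training reaches the threshold.

# Supplementary Material

## A Proofs

### A.1 Auxiliary Lemmas

**Lemma A.1.** Suppose each of finitely many variables carries finitely many vectors in $\mathbb R^s$. For every $T$, there are disjoint, possibly empty, sets of variables $B_1,\dots,B_T$, each of size at most $s$, with the following property. For each $t$, every vector carried outside $B_1\cup\dots\cup B_T$ is a combination of at most $s$ vectors carried by $B_t$, with coefficients in $[-1,1]$.

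*Proof.* Among the vectors carried by unused variables, choose a basis of their span with maximal volume. By Cramer's rule, all these vectors have coefficients in $[-1,1]$ in that basis. Let $B_t$ consist of the variables carrying the basis, and repeat. ∎

**Lemma A.2.** Let $F$ be analytic near the disc $|s|\le1/2$ and real on the real axis. Suppose $|F-F(0)|\le1$ on the disc, and $F(s)-F(0)=O(s^k)$ at zero. Given $L$ points in $[-1/16,1/16]$, there is a real polynomial $p(s)=F(0)+\sum_{l\ge k}c_ls^l$, of degree less than $k+2L$, such that $p=F$ and $p'=F'$ at these points, and
$$\sum_{l\ge k}|c_l|\eta^l\le2(2\eta)^k\qquad(0\le\eta\le1/16).$$

*Proof.* By the maximum principle, $G(s)=(F(s)-F(0))/s^k$ has modulus at most $2^k$ on the disc. Cauchy's estimate gives $|G^{(l)}|/l!\le2^k3^l$ on $[-1/16,1/16]$. The same bound therefore holds for its divided differences of order $l$. Let $r$ be the Newton interpolant of $G$ with each point taken twice, and put $p=F(0)+s^kr$. The required sum is at most
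$$\eta^k2^k\sum_{l\ge0}3^l(\eta+1/16)^l\le2(2\eta)^k.\qquad∎$$

For a polynomial $p=\sum_lc_ls^l$ of degree at most $K$, and functions $Y_1,\dots,Y_K$ of disjoint sets of variables, define
$$p[Y]=\sum_lc_l\binom Kl^{-1}\sum_{|I|=l}\prod_{i\in I}Y_i.$$
Suppose that, under a product distribution, one $Y_i$ has mean $s+\delta$ and all others have mean $s$. A fraction $l/K$ of the $l$-subsets contains any given index, so
$$\mathbb E\,p[Y]=p(s)+p'(s)\delta/K.\tag{5}$$
If $\mathbb E_0Y_i=0$ and $\|Y_i\|\le\eta$ for all $i$, independence and the triangle inequality give
$$\mathbb E_0p[Y]=c_0,\qquad\|p[Y]-c_0\|\le\sum_{l\ge1}|c_l|\eta^l,\tag{6}$$
where $c_0=p(0)$ in this display.

### A.2 Proof of Lemma 5.1

Set
$$\tau=\Big\lfloor\frac n{10\Delta^7}\Big\rfloor,\quad T=5\Delta^5\tau,\quad K=3\Delta^2,\quad\omega=\frac1{64\Delta^3},\quad\eta=\frac{64\Delta^5}{\sqrt\tau}.$$
We have $H<\Delta$, $\Delta\ge4$ and $\tau\ge n/(20\Delta^7)$. Consequently,
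$$64\Delta\eta^2\le\Delta^{30}/n\le1,\qquad\eta\le1/16.\tag{7}$$

Let $\mathbf e_{m,c}$ be the token basis vector for value $c$ of variable $m$, and put
$$\theta_h(m,c;q)=(\mathbf e_{m,c}-\mathbf e_{m,d})^\top A_h\mathbf t_q.$$
Then $w_h(x)$ is proportional to the product distribution
$$\pi_h(x)\propto\exp\sum_m\theta_h(m,x_m;q).$$
Write $\mathbb E_h$ for expectation under $\pi_h$. Define $\chi_{m,c}(x)=d\,\mathbb 1[x_m=c]-1$ and $\beta_h(m,c)=\mathbb E_h\chi_{m,c}$, suppressing their dependence on $q$. Under the uniform distribution, $\chi_{m,c}$ has mean zero and norm at most $\sqrt d$. Also,
$$\theta_h(m,c;q)=\log(1+\beta_h(m,c))-\log(1+\beta_h(m,d)).\tag{8}$$

**Step 1: choosing the clique.** A query for the $j$-th child has the form $q=(q',q'')$, where $q'\in[d]^{nD}$ and $q''$ lists the earlier children. By linearity in $\mathbf t_q$,
$$\theta_h(m,c;q)=\gamma_h(m,c;q')+b_h(m,c;j,q''),\tag{9}$$
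where $\gamma$ does not depend on $j$.

Identify $[d]$ with $\mathbb Z_d$. Let $\mathbb Z_d^D$ act on $q'$ by adding the same vector in every clique. An orbit $O$ has $d^D$ elements, and on each clique these run through all configurations of the first $D$ variables.

For each orbit, let variable $m$ carry the $d$ vectors
$$\big(\gamma_h(m,c;q')\big)_{h\in[H],\,q'\in O},\qquad c\in[d].$$
They have dimension at most $\Delta^2$. Apply Lemma A.1 to obtain $B_1,\dots,B_T$. These sets meet at most $T\Delta^2\le n/2$ cliques. By averaging, some clique $F_j$ is untouched for at least half of the orbits.

Fix this $j$, such an orbit $O$, and any $q''$. It suffices to find one suitable query among the $d^D$ queries in $O\times\{q''\}$.

**Step 2: reserving variables.** Carry out the following separately for each of these queries, using only variables outside $F_j$. Call $m$ *skewed for $h$* if $|\beta_h(m,c)|>\omega$ for some $c$.

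Process the heads in order. If at least $2k\tau$ unreserved variables are skewed for $h$, reserve $2k\tau$ of them for $h$ and call $h$ *concentrated*. Otherwise, reserve all of them and call $h$ *diffuse*. At the end, no unreserved variable is skewed for a diffuse head.

Now apply Lemma A.1 to the unreserved variables, with $m$ carrying the vectors $(\beta_h(m,c))_{h\in[H]}$. Extract $2\Delta K\tau$ sets, which we call *spare sets*, and reserve their variables too.

For each query, at most $2k\tau H+2\Delta K\tau H\le7\Delta^4\tau$ variables are reserved. Over all $d^D\le\Delta/2$ queries, the total is less than $T$. Hence one set $B=B_t$ from Step 1 contains no variable reserved for any of them.

**Step 3: choosing $\varphi$ and the query.** For $m\in F_j$ and $c\in[d]$, express the vector from Step 1 in terms of vectors carried by $B$. Call the coefficients $\alpha^{m,c}_{m',c'}$. At most $\Delta^2$ are nonzero, and all lie in $[-1,1]$. By (9),
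$$\theta_h(m,c;q)-\sum_{m'\in B,\,c'}\alpha^{m,c}_{m',c'}\theta_h(m',c';q)$$
is the same for all $d^D$ queries. Therefore
$$\exp\sum_{m\in F_j}\theta_h(m,z_m;q)=u_h(z)e^{v_h(z;q)},\tag{10}$$
where $u_h$ is a positive product function common to these queries, and
$$v_h(z;q)=\sum_{m\in F_j}\sum_{m'\in B,\,c'}\alpha^{m,z_m}_{m',c'}\theta_h(m',c';q).\tag{11}$$

Since $H<H_k$, there is a nonzero $\varphi$ orthogonal to $\mathbf 1$ and to every $u_h\mathrm{Pol}_k$. Divide it by an entry of largest modulus, say the one at $(a,y)$. Choose the query whose parent values in $F_j$ equal $a$. This proves (a).

From now on, this query is fixed. Each $v_h$ belongs to $\mathrm{Pol}_1$, and for a given $z$ the sum (11) has at most $\Delta^3$ nonzero terms. If $h$ is diffuse, (8) gives
$$|v_h(z)|\le4\omega\Delta^3=1/16.$$

**Step 4: estimating $v_h$ for all diffuse heads at once.** Divide the spare sets into $K$ groups, each containing $2\Delta$ batches of $\tau$ sets. Fix $m'\in B$ and $c'\in[d]$.

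By Lemma A.1, each spare set supports a combination of at most $H$ functions $\chi_{m,c}$ whose $\mathbb E_h$-mean is $\beta_h(m',c')$ for every $h$. This combination has uniform mean zero and norm at most $H\sqrt d$. Averaging over a batch preserves the means and reduces the norm to at most $\eta_0=\Delta^2/\sqrt\tau$.

Apply Lemma A.2 to $\log(1+s)$, with vanishing order one, at the points $\beta_h(m',c')$ for diffuse $h$. The resulting polynomial has degree at most $2\Delta$. Apply (5) and (6) to the $2\Delta$ batch averages in one group. This gives a function with uniform mean zero, norm at most $4\eta_0$, and $\mathbb E_h$-mean $\log(1+\beta_h(m',c'))$ for every diffuse $h$.

Combine these functions according to (8) and (11). On the $i$-th group we obtain a function $Y_i(z,x')$ with
$$\mathbb E_0Y_i(z,\cdot)=0,\qquad\|Y_i(z,\cdot)\|\le8\Delta^3\eta_0\le\eta,$$
and $\mathbb E_hY_i(z,\cdot)=v_h(z)$ for every diffuse $h$. Moreover, $Y_i(\cdot,x')\in\mathrm{Pol}_1$ for each $x'$.

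**Step 5: constructing $\rho$.** Let
$$F(s)=e^{-s}\sum_{l<k}\frac{s^l}{l!},\qquad\text{so that}\qquad F'(s)=-\frac{e^{-s}s^{k-1}}{(k-1)!}.$$
Then $F-1=O(s^k)$, and $|F-1|\le e^{1/2}/2<1$ on $|s|\le1/2$. Apply Lemma A.2 at all points $v_h(z)$ with $h$ diffuse. The resulting polynomial $p$ has degree less than $k+2H\Delta\le K$. By (6), $p[Y(z,\cdot)]$ has uniform mean one and differs from one by at most $2(2\eta)^k$ in norm.

For each concentrated head $h$, divide its reserved variables into $2k$ sets $S$ of size $\tau$. Choose $c_m$ with $|\beta_h(m,c_m)|>\omega$, and put
$$Z_S=\frac1\tau\sum_{m\in S}\frac{\chi_{m,c_m}}{\beta_h(m,c_m)}.$$
Then $\mathbb E_hZ_S=1$, $\mathbb E_0Z_S=0$ and $\|Z_S\|\le\sqrt d/(\omega\sqrt\tau)\le\eta$. Form two factors $1-\prod_SZ_S$, using the first $k$ sets for one and the last $k$ for the other. Let $\Pi(x')$ be the product of these factors over all concentrated heads, and define
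$$\rho(z,x')=\Pi(x')\,p[Y(z,x')].$$

This is a product of at most $2\Delta$ factors on disjoint variables. Each has uniform mean one and variance at most $\sigma^2=4(2\eta)^{2k}$. By (7), $2\Delta\sigma^2\le1$. Thus $\mathbb E_0\rho(z,\cdot)=1$ and
$$\|\rho(z,\cdot)-1\|^2\le e^{2\Delta\sigma^2}-1\le16\Delta(4\eta^2)^k\le(\Delta^{30}/n)^k.$$
This proves (b), and also gives $\sum_x\psi(x)=0$.

**Step 6: invisibility.** By (10), it remains to prove
$$\sum_z\varphi(z)u_h(z)\mathbb 1[z_m=c]\,e^{v_h(z)}\mathbb E_h\rho(z,\cdot)=0\qquad(m\in F_j),\tag{12}$$
$$\sum_z\varphi(z)u_h(z)\,e^{v_h(z)}\mathbb E_h[\rho(z,\cdot)\mid x_m=c]=0\qquad(m\notin F_j).\tag{13}$$

If $h$ is concentrated, its two factors have $\mathbb E_h$-mean zero. Conditioning on one variable affects at most one of them. By independence, all expectations in (12) and (13) vanish.

If $h$ is diffuse, $\Pi$ contributes a multiplier that does not depend on $z$. By (5),
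$$e^{v_h(z)}\mathbb E_hp[Y(z,\cdot)]=\sum_{l<k}\frac{v_h(z)^l}{l!}\in\mathrm{Pol}_{k-1}.$$
Since $\varphi\perp u_h\mathrm{Pol}_k$, this proves (12).

Conditioning on $x_m=c$ changes the mean of at most one $Y_i$, by some function $\delta(z)\in\mathrm{Pol}_1$. By (5), the preceding expression changes by
$$\frac{e^{v_h(z)}F'(v_h(z))\delta(z)}K=-\frac{v_h(z)^{k-1}\delta(z)}{K(k-1)!}\in\mathrm{Pol}_k.$$
This proves (13), and hence (c). ∎

### A.3 Proof of Lemma 5.2

This is an instance of uniform weak convergence (Billingsley and Topsøe, 1967), obtained by a standard grid count (see Yomdin and Comte, 2004). We use two facts about o-minimal structures (van den Dries, 1998). The boundary of a definable subset of $\mathbb R^s$ has dimension less than $s$, and hence measure zero. The members of a definable family have a uniformly bounded number of connected components. In particular, there is $b$ such that every boundary $\partial S$ in our family meets every axis-parallel flat in at most $b$ components.

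Fix a bounded ball, and place a grid of mesh $r\le1$ with no vertex in $\partial S$. In a closed cell meeting $\partial S$, take a face of least dimension $e\ge1$ that meets $\partial S$. The relative boundary of this face misses $\partial S$. Its relative interior therefore contains an entire component of the intersection of $\partial S$ with the flat spanned by the face.

Only $O(r^{e-s})$ grid flats of dimension $e$ pass near the ball, and each face belongs to at most $2^s$ cells. So $O(r^{1-s})$ cells near the ball meet $\partial S$. The part of the ball within distance $r$ of $\partial S$ thus has volume $O(r)$, uniformly in $S$. Since $\xi$ has a density and the ball was arbitrary,
$$\sup_S\Pr(\mathrm{dist}(\xi,\partial S)\le r)\to0\qquad(r\to0).$$

By Skorokhod's theorem, couple the variables so that $\xi_N\to\xi$ almost surely. If exactly one of $\xi_N,\xi$ lies in $S_N$, the segment between them meets $\partial S_N$. This has probability at most
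$$\Pr(|\xi_N-\xi|>r)+\sup_S\Pr(\mathrm{dist}(\xi,\partial S)\le r).$$
Let $N\to\infty$ and then $r\to0$. ∎

### A.4 Proof of Proposition 4.2

Let $s(H)$ be the dimension of the closure of the tensors of rank at most $H$. At a rank-one tensor $u$ with nonzero entries, the tangent space to the cone of rank-one tensors is $u\,\mathrm{Pol}_1$. Terracini's lemma (Landsberg, 2012) states that $s(H)$ is the generic, and hence maximal, dimension of $\sum_{h\le H}u_h\mathrm{Pol}_1$. Positive real factors are Zariski dense, so they attain this maximum.

Thus (2) with $k=1$ requires $s(H)\ge\Delta-1$, and it holds if $s(H)=\Delta$. Suppose that $U=\sum_hu_h\mathrm{Pol}_1$ is a hyperplane. Choose a positive product function $w\notin U$, and replace each $u_h$ by $u_h/w$. The new span $U/w$ does not contain $\mathbf 1$, so (2) holds. This proves the characterization. Since $s(H)$ increases strictly until it reaches $\Delta$, the threshold is the generic rank or one less.

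For $D=1$ and $H\le d$, matrices of rank at most $H$ have codimension $(d-H)^2$. For $d=2$, Catalisano et al. (2011) prove that $s(H)=\min\{H(D+2),2^{D+1}\}$, except that $s(3)=14$ when $D=3$. For $D\ge2$, Abo et al. (2009, Section 5) show that the generic rank is at most $\lfloor\Delta/((D+1)(d-1)+1)\rfloor+d$. Together with (3), these facts give the three assertions. ∎

### A.5 Proof of Theorem 4.3(1)

Take any sequence of weights. Pass to a subsequence attaining the lower limit of $N\,\mathrm{Risk}_N$. We may assume that $j$ and $Q$ from Lemma 5.1 are fixed, and that $\varphi_N,\rho_N,\psi_N$ converge for every $q\in Q$.

For $i\in\{1,2\}$, define
$$\lambda^i_y=\frac3{4d}+\frac14\mathbb 1[y=i],\qquad p^i(a,y)=d^{-D}\lambda^i_y.$$
Let $E$ be the space of functions on $\mathcal Z$ with sum zero. For $\zeta\in E$, let $P_N^{i,\zeta}$ have law $p^i+\zeta/\sqrt N$ on $F_j$, with all other variables independent and uniform. Since $F_j$ is a clique, these distributions belong to $\mathcal M(G_n)$ for large $N$, uniformly over bounded $\zeta$. The child's conditional law at $a$ is
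$$\lambda^i+\frac{\ell^i(\zeta)}{\sqrt N}+O(1/N),\qquad\ell^i(\zeta)=d^D\Big(\zeta(a,\cdot)-\lambda^i\sum_y\zeta(a,y)\Big).$$

**A fixed query.** Fix $q\in Q$, with parent values $a$ and limits $\varphi,\rho,\psi$. If $|\sum_y\varphi(a,y)|\le1/2$, then (a) gives $\|\ell^1(\varphi)\|_\infty\ge1/2$. Otherwise, $\|\ell^1(\varphi)-\ell^2(\varphi)\|_\infty\ge1/8$. In either case, we can choose $i$ and $y$ with
$$|\ell^i(\varphi)_y|\ge1/16.$$

We use Le Cam's two-point method. Put $\upsilon=d^{-(M-D-1)}$ and $P^i(z,x')=\upsilon p^i(z)$. Let
$$\xi_N=(\text{histogram}-NP^i)/\sqrt N.$$
Under $P_N^{i,\zeta}$, the multinomial central limit theorem gives convergence to a Gaussian on the sum-zero hyperplane. Its mean is $\upsilon\zeta$, and its inverse covariance form is $v\mapsto\sum_xv(x)^2/P^i(x)$.

Set $\delta=(n/\Delta^{30})^{k/2}/(2\Delta)$. Under $P_N^{i,\zeta+\delta\varphi}$, the variable $\xi_N-\delta\upsilon\psi_N$ converges to the same Gaussian shifted by $\delta\upsilon(\varphi-\psi)$. By (b) and $p^i\ge3/(4\Delta)$, the squared Mahalanobis length of this shift is
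$$\delta^2\sum_z\frac{\varphi(z)^2\|\rho(z,\cdot)-1\|^2}{p^i(z)}\le1.$$
The two limiting Gaussians therefore have total variation distance at most $1/2$.

Consider the test that selects whichever of $\ell^i(\zeta)_y$ and $\ell^i(\zeta+\delta\varphi)_y$ is closer to $\sqrt N(f_y-\lambda^i_y)$. Its acceptance regions belong to one definable family and are invariant under translation by multiples of $\psi_N$. By Lemma 5.2, its two error probabilities sum to at least $1/2-o(1)$.

The two candidate values are at least $\delta/16$ apart. Writing $r_N^i(q,\zeta)$ for the mean squared error at $q$ under $P_N^{i,\zeta}$, we obtain, for every $\zeta\in E$,
$$\liminf_NN\big(r_N^i(q,\zeta)+r_N^i(q,\zeta+\delta\varphi)\big)\ge\frac12\Big(\frac\delta{32}\Big)^2.\tag{14}$$

**A random query.** Choose concentric balls $B\subset B'$ in $E$ so large that $\mathrm{vol}(B')\le2\,\mathrm{vol}(B)$ and $B+\delta\varphi\subset B'$ for every $\varphi\in E$ with $\|\varphi\|_\infty\le1$. Integrate (14) over $B$ and apply Fatou's lemma. For every $q\in Q$, the average of $Nr_N^i(q,\zeta)$ over $i\in\{1,2\}$ and $\zeta\in B'$ has lower limit at least $2^{-14}\delta^2$.

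The law of the query converges to the uniform law, uniformly over these parameters. The set $Q$ has uniform measure at least $1/(2d^D)$. Since a supremum dominates an average,
$$\liminf_NN\,\mathrm{Risk}_N\ge2^{-15}d^{-D}\delta^2\ge c_0M^k.\qquad∎$$

### A.6 Proof of Theorem 4.3(2)

Choose $\lceil Dd^D\ln d/\mathrm{Vol}(D,k)\rceil$ independent uniform words of $[d]^D$. The expected number of words farther than Hamming distance $k$ from all of them is less than one. Hence there is a code $\mathcal C$ of at most this size with covering radius at most $k$.

**The heads.** For $c\in\mathcal C$ and $m\le nD$, write $c(m)=c_r$ when $m$ is the $r$-th member of its clique. Define
$$e(x)=\#\{m\in\mathrm{pa}(m_0):x_m\ne c(m)\},$$
$$L(x)=\#\{m<m_0,\ m\le nD:x_m=q_m\ne c(m)\}.$$
Both are bilinear in $\mathbf t(x)$ and $\mathbf t_q$. The first uses the target indicator, and the second uses the query's value blocks.

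For $0\le r\le D$ and $0\le l\le k$, give head $(c,r,l)$ the score
$$e(x)\log(r+1)+L(x)\log s_l,\qquad s_l=1+l/\sqrt n.$$
The readout selects a codeword with $\kappa:=e(q)\le k$. The self-scores depend only on the query, so it can remove their effect from (4). By inverting the Vandermonde matrix in $r$, it recovers
$$S_l(t,y)=\sum_i\mathbb 1[e(x_i)=t,\ x_{i,m_0}=y]\,s_l^{L(x_i)}\qquad(0\le t\le D).$$

**Their expectations.** Condition on $q$. Split $L=L_{\rm in}+L_{\rm out}$ into the contributions of the target's clique and of the other cliques. Put $W_l=\mathbb E s_l^{L_{\rm out}}$. Different cliques are independent, and $e(x)=0$ implies $L_{\rm in}=0$. Therefore
$$\mathbb E\frac{S_l(\kappa,y)}{NW_l}=\Phi_y(s_l),\qquad\mathbb E\frac{\sum_yS_l(0,y)}{NW_l}=b,$$
where
$$\Phi_y(s)=\mathbb E\big[\mathbb 1[e(X)=\kappa,\ X_{m_0}=y]s^{L_{\rm in}}\big],\qquad b=P(e(X)=0)\ge(2d)^{-D}.$$
We always have $L_{\rm in}\le\kappa$. Moreover, $e(X)=L_{\rm in}=\kappa$ holds exactly when the parents match the query. Thus $\Phi_y$ has degree at most $\kappa$, and its coefficient of $s^\kappa$ is
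$$J_y=P(X_{\mathrm{pa}(m_0)}=q_{\mathrm{pa}(m_0)},\ X_{m_0}=y).$$

**The error.** Each other clique contributes to $s_l^{L_{\rm out}}$ an independent factor in $[1,(1+k/\sqrt n)^D]$. This factor has mean at least one and variance at most $C/n$. Consequently,
$$\mathbb E s_l^{2L_{\rm out}}/W_l^2\le(1+C/n)^n\le e^C.$$
Both normalized sums above therefore have variance at most $C/N$.

We use an elementary fact about ratios. Suppose $V\ge v_0>0$ and $0\le U/V\le B$. For nonnegative estimates $\hat U,\hat V$, clip $\hat U/\hat V$ to $[0,B]$, setting it to zero if $\hat V=0$. Its error is at most a constant, depending on $v_0$ and $B$, times $|\hat U-U|+|\hat V-V|$. This follows by treating $\hat V\ge V/2$ and $\hat V<V/2$ separately.

The unknown $W_l$ cancels in $S_l(\kappa,y)/\sum_{y'}S_l(0,y')$. After clipping, this ratio estimates $\Phi_y(s_l)/b$ with mean squared error at most $C/N$. Take the divided difference of these estimates at $s_0,\dots,s_\kappa$. Its coefficients have absolute sum $2^\kappa n^{\kappa/2}/\kappa!$, so it estimates $J_y/b$ with mean squared error at most $Cn^k/N$.

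Finally, take positive parts and normalize over $y$. Since $\sum_yJ_y/b\ge(2d)^{-D}$, the same fact about ratios bounds the final mean squared error by $Cn^k/N$. All the operations are semialgebraic and independent of $N$. ∎
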